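\documentclass{svproc}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}
\let\epsilon\relax
\newcommand{\epsilon}{\varepsilon}

\begin{document}
\mainmatter

\title{Elementary Coresets for $(k,\ell)$-Median Clustering under the Fr\'echet Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Buchin and Rohde on $\epsilon$-coresets for $(k,\ell)$-median clustering under the Fr\'echet distance. In this problem, $n$ polygonal curves in $\mathbb{R}^d$ with at most $m$ vertices are to be represented by $k$ curves with at most $\ell$ vertices. We show that, up to a small error, the relevant Fr\'echet distances are determined by the signs of polynomially many affine functions of constantly many variables. Counting the faces of a hyperplane arrangement and applying the Chernoff bound then proves the theorem. No VC dimension, range space approximation or real algebraic geometry is used. For constant $d$ and $\ell$, the coresets have size $O(k^2\epsilon^{-2}\log(mn))$ and are computed in time $O(k(nm+m^3)\log(m))$, which slightly strengthens the original statement.
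\end{abstract}

\section{Introduction}

When a data set is too large for the clustering algorithm one would like to run, a common remedy is to replace it by an $\epsilon$-coreset: a small weighted set on which every candidate solution has the same cost as on the data, up to a factor of $1\pm\epsilon$. A suitable random sample is easily shown to preserve the cost of one solution. The difficulty is to treat infinitely many solutions at once.

For points in Euclidean space this can be done by moving the centers to a grid around the input. For polygonal curves under the Fr\'echet distance the situation is less convenient. In $(k,\ell)$-median clustering we look for $k$ center curves with at most $\ell$ vertices each that minimize the sum of the distances from the input curves to their nearest centers. A vertex of a good center may lie anywhere along a very long input edge, so the size of a sufficiently fine grid depends on the edge lengths. The usual way around this is the theory of range spaces, together with a description of Fr\'echet balls by polynomial inequalities.

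In this work we show that neither is needed for the coreset theorem of Buchin and Rohde~\cite{BR}. It is enough to round the \emph{differences} of vertices, in coordinate systems attached to the edges, and to keep only the sign of a large coordinate.

\subsection{Related Work}

The study of $(k,\ell)$-clustering goes back to Driemel et al.~\cite{DKS}. For constant $d$ and $\ell$, Buchin and Rohde~\cite[Theorem~1]{BR} computed, with constant probability, $\epsilon$-coresets for the median objective of size
\[ O(k^2\log^2(k)\,\epsilon^{-2}\log(m)\log(kn)). \]
Their running time is $O(nm^3\log(m)+\epsilon^{-2}\log(m)\log(n))$ for constant $k>1$, and $O((nm+m^3)\log(m)+\epsilon^{-2}\log(m)\log(n))$ for $k=1$. They use sensitivity sampling~\cite{LS,FL}. The analysis reduces it to uniform sampling, writes the cost as an integral over ranges and applies the theorem on relative approximations of range spaces. The required VC dimension is bounded by splitting the input into weight classes and applying the $k$-fold union theorem to Fr\'echet balls. The VC dimension of these balls was bounded by Driemel et al.~\cite{DNPP}, and more sharply by Br\"uning et al.~\cite{BCDH}. Both bounds rest on geometric predicates like those of Afshani and Driemel~\cite{AD} and on results from real algebraic geometry.

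Braverman et al.~\cite{BCJ} obtained coresets of size independent of $n$, and Cohen-Addad et al.~\cite{CDRSS} reached size $\tilde O(k\epsilon^{-2}\log(m))$ by layered group sampling and chaining. Section~1.2 of the latter paper also outlines the shortest earlier route we know to a bound like that of Buchin and Rohde: split the input into the $O(k\log(n))$ rings of Chen~\cite{Chen}, sample each ring uniformly and integrate over ranges. This route still needs the $\epsilon$-approximation theorem, the $k$-fold union theorem and the VC dimension of Fr\'echet balls.

Covering the possible cost vectors by a finite family, as we do, is an established strategy. Langberg and Schulman~\cite{LS} combined it with sensitivity sampling. Nath~\cite{Nath} applied their method to curves, using double sampling and arrangements of polynomials, with a size bound that is cubic in $k$ and contains a small power of $m$. Recently, Munteanu et al.~\cite{MRSS} replaced the VC dimension by explicit enumerations of center curves. With terminal embeddings and chaining they obtained size $\tilde O(k\epsilon^{-3}\ell^2\log^2(m))$, independent of $d$. For nearest neighbor search, Cheng and Huang~\cite{CH} gave a different discretization of curves with few vertices, by sequences of grid cells.

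\subsection{Our Contributions}

Throughout, $d\ge1$ and $\ell\ge2$ are constants, $m\ge2$, and $\log(x)$ stands for $\max\{1,\log_2x\}$. Running times refer to the real RAM. We prove the following.

\begin{theorem}\label{theo:main}
Let $T$ be a set of $n$ polygonal curves in $\mathbb{R}^d$ with at most $m$ vertices each, let $k\ge1$ and let $\epsilon\in(0,1)$. In time $O(k(nm+m^3)\log(m))$ one can compute a weighted multiset of $O(k^2\epsilon^{-2}\log(mn))$ curves from $T$ that, with probability at least $1/2$, is an $\epsilon$-coreset for $(k,\ell)$-median clustering of $T$ under the Fr\'echet distance.
\end{theorem}

Since $\log(mn)\le2\log(m)\log(n)$, this contains \cite[Theorem~1]{BR}, including the dependence of the size on $k$ and both running times.

The new ingredient is \cref{lem:stable}: two pairs of curves whose rounded coordinates agree have almost the same Fr\'echet distance, because a matching of one pair can be copied to the other. The coordinates are inner products, so the possible roundings are counted by a hyperplane arrangement. We make the rounding unit one more variable of the arrangement, which handles cheap and expensive solutions together. Only $(mn/\epsilon)^{O(k)}$ essentially different solutions remain (\cref{lem:cover}), and a plain union bound replaces all the range space arguments listed above.

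The sensitivity bound and the initial approximation are adaptations of known arguments, which we prove in full. The only theorem imported into the analysis of the sample is the Chernoff bound. For the running time we use the same two geometric subroutines as~\cite{BR}, distance computation and simplification, and a standard method for drawing from a discrete distribution.

\subsection{Organization}

\Cref{sec:metric} shows, in any metric space, that a small cover of the solutions yields a small coreset. In \cref{sec:frechet} we construct such a cover for the Fr\'echet distance, present the algorithm and prove \cref{theo:main}.

\section{Coresets for Generalized $k$-Median Clustering from Covers}
\label{sec:metric}

Let $(X,\rho)$ be a (pseudo-)metric space, let $T\subseteq X$ consist of $n$ elements and let $Z\subseteq X$ be the set of admissible centers. A \emph{center set} is a $k$-tuple of elements of $Z$, with repetitions allowed. For a finite non-empty collection $C$ of elements of $X$ and $U\subseteq T$ we write $\rho(\tau,C)=\min_{c\in C}\rho(\tau,c)$ and $\cost(U,C)=\sum_{\tau\in U}\rho(\tau,C)$.

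\begin{definition}
A multiset $S$ of elements of $T$ with positive weights $w$ is an $\epsilon$-coreset if, for every center set $C$,
\[ \Bigl|\sum_{\tau\in S}w(\tau)\rho(\tau,C)-\cost(T,C)\Bigr|\le\epsilon\cost(T,C). \]
\end{definition}

In this section we are given a finite set $A\subseteq X$ and $\alpha\ge1$ such that $\Delta=\cost(T,A)$ satisfies
\begin{equation}\label{eq:approx}
0<\Delta\le\alpha\cost(T,C)\qquad\text{for every center set }C.
\end{equation}
In particular, all costs are positive.

\begin{definition}
The share of $\tau\in T$ in the cost of a center set $C$ is
\[ f_C(\tau)=\rho(\tau,C)/\cost(T,C)\in[0,1]. \]
A family $\mathcal{N}$ of center sets is an $\eta$-cover if for every center set $C$ there is a $C'\in\mathcal{N}$ with $|f_C(\tau)-f_{C'}(\tau)|\le\eta$ for all $\tau\in T$.
\end{definition}

\subsection{Sensitivity Bound}

We first bound the largest possible share of $\tau$, its sensitivity, by a standard averaging argument (cf.~\cite{LS,VX,BLK}). Partition $T$ into cells by assigning each element to a nearest member of $A$. Let $V_\tau$ be the cell containing $\tau$ and put
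\[ \gamma(\tau)=\frac{\rho(\tau,A)}{\Delta}+\frac1{|V_\tau|},\qquad \Gamma=\sum_{\tau\in T}\gamma(\tau)\le1+|A|. \]

\begin{lemma}\label{lem:sens}
For every $\tau\in T$ and every center set $C$ we have $f_C(\tau)\le(\alpha+1)\gamma(\tau)$.
\end{lemma}
\begin{proof}
Let $\tau$ be assigned to $a\in A$. Summing $\rho(a,C)\le\rho(\sigma,a)+\rho(\sigma,C)$ over $\sigma\in V_\tau$ gives $|V_\tau|\,\rho(a,C)\le\Delta+\cost(T,C)$. Hence
\[ \rho(\tau,C)\le\rho(\tau,A)+\rho(a,C)\le\gamma(\tau)\,(\Delta+\cost(T,C)), \]
and the claim follows from~\eqref{eq:approx}.
\qed\end{proof}

\subsection{Coresets by a Union Bound}

We use the Chernoff bound in the following form~\cite[Theorem~1.1]{DP}. For $\theta\in(0,1)$, the average of $N$ independent random variables with values in $[0,B]$ and mean $1$ differs from $1$ by more than $\theta$ with probability at most $2\exp(-\theta^2N/(3B))$.

\begin{theorem}\label{theo:sample}
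Let $\epsilon,\delta\in(0,1)$ and suppose that there is an $\frac{\epsilon}{2\Gamma n}$-cover of size at most $K$. Let $S$ consist of
\[ N=\left\lceil12(\alpha+1)\Gamma\epsilon^{-2}\ln(2K/\delta)\right\rceil \]
independent draws from $T$, where $\tau$ has probability $\gamma(\tau)/\Gamma$ and receives weight $w(\tau)=\Gamma/(N\gamma(\tau))$. Then $S$ is an $\epsilon$-coreset with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $R(C)=\sum_{\tau\in S}w(\tau)f_C(\tau)$. We need $|R(C)-1|\le\epsilon$ for all $C$. For fixed $C$, this is the average of $N$ independent copies of $\Gamma f_C(\tau)/\gamma(\tau)$, which has mean $1$ and lies in $[0,(\alpha+1)\Gamma]$ by \cref{lem:sens}. By the Chernoff bound and a union bound, with probability at least $1-\delta$ every $C'$ in the cover satisfies $|R(C')-1|\le\epsilon/2$.

Since $\gamma(\tau)\ge1/n$, the total weight of $S$ is at most $\Gamma n$. Thus every center set $C$ has a $C'$ in the cover with $|R(C)-R(C')|\le\Gamma n\cdot\frac{\epsilon}{2\Gamma n}=\epsilon/2$.
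\qed\end{proof}

\section{Coresets for $(k,\ell)$-Median Clustering of Polygonal Curves}
\label{sec:frechet}

It remains to supply a small cover and the set $A$. We begin with the definitions.

\begin{definition}
A polygonal curve with vertices $v_1,\dots,v_m\in\mathbb{R}^d$ is the map $[0,1]\to\mathbb{R}^d$ that sends $(i-1)/(m-1)$ to $v_i$ and is linear in between. Its edges are the segments $\overline{v_iv_{i+1}}$ and its inner vertices are $v_2,\dots,v_{m-1}$. We write $\mathbb{X}^d_m$ for the set of these curves. The Fr\'echet distance is
\[ d_F(\sigma,\tau)=\inf_{g,h}\max_{t\in[0,1]}\lVert\sigma(g(t))-\tau(h(t))\rVert, \]
where $g,h$ range over the continuous non-decreasing surjections $[0,1]\to[0,1]$.
\end{definition}

Requiring $g$ and $h$ to be bijections gives the same infimum, by uniform continuity. Vertices may coincide, and repeating a vertex changes no distance. So we may assume that input curves have exactly $m$ vertices and centers exactly $\ell$. Then $(k,\ell)$-median clustering is the case $\rho=d_F$, $T\subset\mathbb{X}^d_m$, $Z=\mathbb{X}^d_\ell$ of \cref{sec:metric}.

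\subsection{Cover Bound}

We recall the familiar fact that it suffices to match the vertices (cf.~\cite{AG}).

\begin{definition}
A matching of two polygonal curves merges their vertex sequences into one sequence, which starts with the two first vertices and ends with the two last vertices, and gives each vertex a partner on the other curve. The first vertices are partners of each other, and so are the last. For each edge $\overline{pq}$ of either curve, the inner vertices of the other curve that come between $p$ and $q$ have their partners on $\overline{pq}$, in weakly increasing order from $p$ to $q$. The width of the matching is the largest distance from a vertex to its partner.
\end{definition}

\begin{lemma}\label{lem:matching}
The Fr\'echet distance is the minimum width of a matching.
\end{lemma}
\begin{proof}
Given $g$ and $h$, choose for each inner vertex a time at which it is visited, merge by these times, and take the simultaneous position on the other curve as the partner. Conversely, given a matching, move linearly on both curves from each vertex--partner pair to the next. Each step goes forward within one edge of each curve. During a step the distance is a convex function of time, so it never exceeds the width. The minimum exists by compactness.
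\qed\end{proof}

Attach to each edge $\overline{pq}$ of each curve a \emph{frame}, that is, an orthonormal basis $b_1,\dots,b_d$ with $q-p=\lVert q-p\rVert b_1$. A curve keeps its frames when it is scaled by a positive factor. Let $L$ be a positive integer.

\begin{definition}
The coordinates of a pair $(\tau,c)\in\mathbb{X}^d_m\times\mathbb{X}^d_\ell$ are the numbers $\langle u-v,b\rangle$, where $u$ and $v$ range over all $m+\ell$ vertices and $b$ ranges over the frame vectors of both curves. They are indexed by the positions of $u$, $v$ and $b$. Two pairs are alike if all their corresponding coordinates $x$ and $x'$ satisfy $\sgn(x-j)=\sgn(x'-j)$ for every integer $j\in[-2L,2L]$.
\end{definition}

Signs take values in $\{-1,0,1\}$. For corresponding coordinates of alike pairs and any real $y\in[-2L,2L]$, comparison with the neighboring integers shows that
\begin{equation}\label{eq:alike}
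x\le y\ \Longrightarrow\ x'\le y+1,\qquad\qquad |x|\le2L\ \Longrightarrow\ |x'-x|\le1.
\end{equation}
The next lemma is the main step.

\begin{lemma}\label{lem:stable}
If $(\tau,c)$ and $(\tau',c')$ are alike and $d_F(\tau,c)\le L$, then
\[ d_F(\tau',c')\le d_F(\tau,c)+\sqrt d. \]
\end{lemma}
\begin{proof}
Take a matching of $\tau$ and $c$ of minimum width, and call the vector from a vertex to its partner its \emph{leash}. All leashes have length at most $L$. We match $\tau'$ and $c'$ with the same merged order, so that each leash, written in corresponding frames, changes by at most $1$ in every entry. By \cref{lem:matching} this proves the claim. Primes denote corresponding objects of the second pair.

The leash of a first or last vertex is a difference of vertices. Its entries in any of the frames are coordinates, so \eqref{eq:alike} applies directly.

Now let $\overline{pq}$ be an edge of $\tau$ or $c$ with frame $b_1,\dots,b_d$, and let $u_1,\dots,u_s$ be the inner vertices of the other curve that come between $p$ and $q$. In this frame the leash of $u_i$ has the form
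\begin{equation}\label{eq:leash}
\bigl(y_i,\ \langle p-u_i,b_2\rangle,\ \dots,\ \langle p-u_i,b_d\rangle\bigr),\qquad|y_i|\le L,
\end{equation}
and the partner of $u_i$ is at position $\langle u_i-p,b_1\rangle+y_i$ along the edge. Include the ends of the edge by setting $u_0=p$, $u_{s+1}=q$ and $y_0=y_{s+1}=0$. The positions are non-decreasing, which says that
\[ \langle u_i-u_j,b_1\rangle\le y_j-y_i\qquad(0\le i\le j\le s+1). \]
On $\overline{p'q'}$ consider the positions $t_i=\langle u_i'-p',b_1'\rangle+y_i$, with the same offsets $y_i$. Then $t_0=0$ and $t_{s+1}=\lVert q'-p'\rVert$. As $|y_j-y_i|\le2L$, \eqref{eq:alike} gives $t_i\le t_j+1$ whenever $i\le j$. Therefore the numbers
\[ t_j^\ast=\min\bigl\{t_{s+1},\ \max\{t_0,\dots,t_j\}\bigr\} \]
are non-decreasing, lie in $[0,t_{s+1}]$ and satisfy $|t_j^\ast-t_j|\le1$. For $1\le j\le s$ we give $u_j'$ the partner $p'+t_j^\ast b_1'$. In the frame $b_1',\dots,b_d'$ its leash is
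\[ \bigl(y_j+t_j^\ast-t_j,\ \langle p'-u_j',b_2'\rangle,\ \dots,\ \langle p'-u_j',b_d'\rangle\bigr). \]
The first entry is within $1$ of that in~\eqref{eq:leash}, and by~\eqref{eq:alike} so are the others.
\qed\end{proof}

To count the classes of alike pairs we use a crude form of the textbook bound on hyperplane arrangements (cf.~\cite{Mat}).

\begin{lemma}\label{lem:signs}
Any $M$ affine functions on $\mathbb{R}^D$ attain at most $(2M+1)^D$ sign vectors.
\end{lemma}
\begin{proof}
This is clear if $M=0$ or $D=0$. Otherwise, the signs of the first $M-1$ functions partition $\mathbb{R}^D$ into convex classes. If the last function is constant, it splits no class. If not, it splits only classes that meet its zero hyperplane, each into at most three. By induction, applied in $\mathbb{R}^D$ and in that hyperplane, there are at most $(2M-1)^D+2(2M-1)^{D-1}\le(2M+1)^D$ classes.
\qed\end{proof}

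\begin{lemma}\label{lem:cover}
Let $T\subset\mathbb{X}^d_m$ consist of $n$ curves and suppose that all center sets have positive cost. For $\eta\in(0,1)$ put $L=\lceil\sqrt d/\eta\rceil$, $M=nd(m+\ell)^3(4L+1)$ and $D=d\ell(d+\ell)$. Then there is an $\eta$-cover of size at most
\[ K(\eta)=(2M+1)^{kD}=(mn/\eta)^{O(k)}. \]
\end{lemma}
\begin{proof}
For $c\in\mathbb{X}^d_\ell$ and a unit $z>0$, let the \emph{type} of $(c,z)$ be the list of signs of
\begin{equation}\label{eq:forms}
\langle u,b\rangle-\langle v,b\rangle-jz,
\end{equation}
over all $\tau\in T$, all coordinates $\langle u-v,b\rangle$ of $(\tau,c)$ and all integers $j\in[-2L,2L]$. There are at most $M$ such expressions. Encode $(c,z)$ by listing $z$, the vertices of $c$, the frame vectors of $c$, and the inner product of each of these vertices with each of these frame vectors. The encoding has $1+d\ell+d^2(\ell-1)+d\ell(\ell-1)\le D$ real entries. The curves in $T$ and their frames are fixed. Hence $\langle u,b\rangle$ is a constant if neither argument belongs to $c$, a linear function of the encoding if one does, and an entry of the encoding if both do. So each expression~\eqref{eq:forms} is an affine function of the encoding, and by \cref{lem:signs} there are at most $(2M+1)^D$ types.

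Give a center set $C=(c_1,\dots,c_k)$ the unit $z=\cost(T,C)/L$ and consider the $k$-tuple of the types of the $(c_i,z)$. Let $\mathcal{N}$ contain one center set for each tuple that occurs, so that $|\mathcal{N}|\le K(\eta)$. Suppose that $C$ and $C'$, with units $z$ and $z'$, have the same tuple. Let $\tau\in T$ and let $c_i$ be a nearest center of $\tau$ in $C$. The scaled pairs $(\tau/z,c_i/z)$ and $(\tau/z',c_i'/z')$ are alike, and the first has Fr\'echet distance $Lf_C(\tau)\le L$. By \cref{lem:stable},
\[ Lf_{C'}(\tau)\le d_F(\tau/z',c_i'/z')\le Lf_C(\tau)+\sqrt d. \]
Exchanging the roles of $C$ and $C'$, we obtain $|f_C(\tau)-f_{C'}(\tau)|\le\sqrt d/L\le\eta$.
\qed\end{proof}

\subsection{Bi-Criteria Approximation}

We rely on two standard subroutines.

\begin{lemma}[{\cite{AG} and \cite[Lemma~7.1]{BDG}}]\label{lem:subroutines}
Let $\tau\in\mathbb{X}^d_m$. For $c\in\mathbb{X}^d_\ell$, the distance $d_F(\tau,c)$ can be computed in time $O(m\log(m))$. In time $O(m^3\log(m))$ one can compute a simplification $\hat\tau\in\mathbb{X}^d_\ell$ with $d_F(\tau,\hat\tau)\le4\,d_F(\tau,c)$ for all $c\in\mathbb{X}^d_\ell$.
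\end{lemma}

\Cref{algo:seed} is the adaptive sampling of Arthur and Vassilvitskii~\cite{AV}, and the analysis follows the idea of Aggarwal et al.~\cite{ADK}. Only sampled curves are simplified, as Buchin et al.~\cite{BDR} do for $k=1$.

\begin{algorithm}[H]
\caption{Bi-Criteria Approximation by Adaptive Sampling}\label{algo:seed}
\begin{algorithmic}[1]
\Procedure{Seed}{$T$}
  \State draw $\tau\in T$ uniformly and set $A\gets\{\hat\tau\}$
  \For{$i=2,\dots,16k$, as long as $\cost(T,A)>0$}
    \State draw $\tau\in T$ with probability $d_F(\tau,A)/\cost(T,A)$ and add $\hat\tau$ to $A$
  \EndFor
  \State \Return $A$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:seed}
With probability at least $3/4$, the output of \cref{algo:seed} satisfies $\cost(T,A)\le22\inf_C\cost(T,C)$, where $C$ ranges over the center sets.
\end{lemma}
\begin{proof}
Fix a center set $(c_1,\dots,c_k)$ of cost $\Delta^\ast$, and let $F$ be the event that the output costs more than $22\Delta^\ast$. We show that $\Pr[F]\le1/4$. Letting $\Delta^\ast$ decrease to the infimum then proves the lemma.

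Partition $T$ into clusters $P_j$ according to a nearest $c_j$, ignoring empty clusters. Let $\mu_j$ be the average distance from $P_j$ to $c_j$. By Markov's inequality the \emph{core} $Q_j=\{\tau\in P_j\mid d_F(\tau,c_j)\le2\mu_j\}$ contains at least half of $P_j$. Call a draw \emph{useful} if it is the first one from some core. At most $k$ draws are useful, and the initial draw is useful with probability at least $1/2$.

Consider the state before a later draw, and let $U$ be the union of the cores not yet drawn from. If some $\tau\in Q_j$ has been drawn, then
\[ d_F(c_j,A)\le d_F(c_j,\tau)+d_F(\tau,\hat\tau)\le5\,d_F(c_j,\tau)\le10\mu_j. \]
Otherwise, averaging the triangle inequality over $Q_j$ gives $d_F(c_j,A)\le2\mu_j+2\cost(Q_j,A)/|P_j|$. Therefore
\[ \cost(T,A)\le\Delta^\ast+\sum_j|P_j|\,d_F(c_j,A)\le11\Delta^\ast+2\cost(U,A). \]
So whenever $\cost(T,A)>22\Delta^\ast$, the next draw is useful with probability $\cost(U,A)/\cost(T,A)\ge1/4$. The cost never increases, so under $F$ this condition holds before every later draw. Thus each of the $16k$ rounds makes a useful draw with probability at least $\Pr[F]/4$, and $16k\Pr[F]/4\le k$.
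\qed\end{proof}

\subsection{Computing the Coreset}

We now put the parts together. The cover is never constructed; only the bound on its size enters the algorithm.

\begin{algorithm}[H]
\caption{Coreset Construction}\label{algo:coreset}
\begin{algorithmic}[1]
\Procedure{Coreset}{$T,\epsilon$}
  \State $A\gets$ \Call{Seed}{$T$}; compute the cells of $A$ and $\Delta=\cost(T,A)$
  \If{$\Delta=0$}
    \State \Return one curve per non-empty cell, weighted by the size of the cell
  \EndIf
  \State compute $\gamma$ and $\Gamma$
  \State $N\gets$ sample size of \cref{theo:sample} for $\alpha=22$, $\delta=1/4$, $K=K(\epsilon/(2\Gamma n))$
  \If{$N\ge n$}
    \State \Return $T$ with unit weights
  \EndIf
  \State \Return $N$ curves, drawn and weighted as in \cref{theo:sample}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[of \cref{theo:main}]
If $\Delta=0$, all curves in a cell are at distance zero from each other, so \cref{algo:coreset} returns at most $16k$ curves that preserve every cost exactly. Returning $T$ is exact as well. In the remaining case, the event of \cref{lem:seed} implies~\eqref{eq:approx} with $\alpha=22$. Given such an $A$, the sample is an $\epsilon$-coreset with probability at least $3/4$, by \cref{lem:cover} and \cref{theo:sample}. The algorithm thus succeeds with probability at least $9/16$.

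For $\Delta>0$ the output has size $\min\{n,N\}$. Since $\Gamma\le16k+1$, we have $N=O(k^2\epsilon^{-2}\log(kmn/\epsilon))$. If $k/\epsilon\le n$, this is $O(k^2\epsilon^{-2}\log(mn))$. If not, $n<k/\epsilon$ is itself within that bound.

The algorithm computes at most $16k$ simplifications and their distances to the $n$ input curves. By \cref{lem:subroutines} this takes time $O(k(nm+m^3)\log(m))$. The $N<n$ final draws take time $O(n)$ with the alias method, which needs linear preprocessing and constant time per draw~\cite{Vose}. All other steps take time $O(kn)$.
\qed\end{proof}

\section{Conclusion}

We derived the coreset theorem of Buchin and Rohde from the stability of matchings under rounding, a count of the faces of a hyperplane arrangement and the Chernoff bound. Any failure probability $\delta$ can be reached by keeping the cheapest of $O(\log(1/\delta))$ runs of \cref{algo:seed} and applying \cref{theo:sample} with $\delta/2$, which adds $O(k\epsilon^{-2}\log(1/\delta))$ curves.

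The size in \cref{theo:main} is not the best known: the bound of Cohen-Addad et al.~\cite{CDRSS} is nearly linear in $k$ and independent of $n$. It would be interesting to know whether that bound has a proof of similar length.

\end{document}
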